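\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\NN}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\Yh}{\widehat{\mathcal Y}}
\newcommand{\Xh}{\widehat{\mathcal X}}
\newcommand{\Vk}{\mathcal V_k}
\newcommand{\Vt}{\widetilde{\mathbb V}}
\newcommand{\eb}{\overline\epsilon_N}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Probabilistic Guarantees for\\
Set-based State Estimation from Noisy Output Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
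Pantazis and Chong learn state sets for an unknown system from input-output
trajectories, and certify a posteriori that these sets contain the state and
meet learned diameter bounds. Their proof invokes the scenario bound of
Garatti and Campi for possibly degenerate problems. We prove the same
certificate from first principles, with the same assumptions and constants.
Each split of the data into retained and omitted trajectories receives a score
whose mean is at most one. If the scenario bound fails, an average of these
scores is large, and Markov's inequality completes the argument. No duality,
compression function, symmetry argument or recursion over sample sizes is
needed.
\end{abstract}

\section{Introduction}

A set-based estimator reports a set that should contain the unmeasured state
of a system and be small enough to be useful. Classical constructions compute
this set from a model \citep{BertsekasRhodes1971}. \citet{PantazisChong2026}
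dispense with a model of the dynamics. They fit output boxes to sampled
trajectories by a relaxed linear program, and pull the boxes back through a
known linear sensor map. Their main result, Theorem~7 of that paper, bounds the
probability that state inclusion or a diameter bound fails on a new
trajectory. The geometric part of its proof is elementary. The statistical
part is imported: the optimizer is augmented with a count of violations, three
consistency conditions are verified, and Theorem~4 of \citet{GarattiCampi2025}
is applied. That theorem carries the difficulty.

Bounds of this type originate in the wait-and-judge theory of
\citet{CampiGaratti2018}. Its nondegeneracy assumption was removed by
\citet{CampiGaratti2023} for preferent compression functions and by
\citet{GarattiCampi2025} for consistent decision maps, using duality for
optimization problems over measures. The simplest earlier proof we know, and
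the work closest to ours, is that of \citet{PaccagnanTirlea2026}. They replace
duality by two relations on a triangular array of probabilities, first for
distributions without atoms and then in general.
\citet[Section~4]{Calafiore2026b} obtains the bound simultaneously for nested
tests, by reducing to a single compression and assigning a weight to each
smaller sample size. Both arguments follow a selected compression as the sample
size varies. We show that no such selection is needed. The paper makes two
contributions:
\begin{enumerate}
\item We prove the scenario bound by one application of Markov's inequality to
an explicit random variable (Proposition~\ref{prop:output}). This variable is
defined without reference to complexities or support sets. Degenerate programs
and repeated samples therefore require no separate treatment.
\item We deduce the full theorem of Pantazis and Chong
(Theorem~\ref{thm:state}). Posing all subprograms in the same variables reduces
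the analysis of the linear program to the fact that a minimizer survives the
addition of constraints it already satisfies (Lemma~\ref{lem:supersets}). The
violation count, the consistency conditions and the monotonicity of the bound
in the complexity all drop out.
\end{enumerate}

The estimator, the theorem and its geometric part are due to Pantazis and
Chong, and we reprove the geometric part for completeness. Several ingredients
of the statistical part are also known. Testing the solution for a fixed
subsample on the omitted data goes back to \citet{LittlestoneWarmuth1986}.
Passing to subsamples that contain a compression set appears in
\citet{BousquetEtAl2020} and \citet{Berger2025}, with different resulting
bounds. \citet[Example~1 and eq.~(8)]{Calafiore2026a} records the fact about
minimizers and a related identity for the deletion of one sample. The equal
weighting of sample sizes is that of Campi and Garatti. Our scores are
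e-values, and averaging e-values is standard \citep{VovkWang2021}. What we add
is the division of each holdout test by its own conditional probability of
success, followed by an average over all splits.

\emph{Notation}: We put $\T:=\{0,\ldots,T\}$ and $\NN:=\{1,\ldots,N\}$, where
$N\geq1$. The vector $z_{a:b}$ stacks $z(a),\ldots,z(b)$, and $e_i$ is the
$i$-th coordinate vector. Norms and diameters are Euclidean. Absolute values
and inequalities act entrywise on vectors and matrices.

\section{Problem Formulation}

We work in the setting of \citet{PantazisChong2026} and keep their numbering of
the assumptions. With the outputs of all sensors stacked, the system is
\begin{equation}\label{eq:system}
x(k+1)=f(x(k),u(k),w(k))\quad(0\leq k<T),\qquad
y(k)=h(x(k))+v(k)\quad(k\in\T).
\end{equation}
The input $u(k)\in\mathcal U\subseteq\R^{n_u}$ and the output
$y(k)\in\R^{n_y}$ are observed. The state
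$x(k)\in\mathcal X\subseteq\R^{n_x}$, the disturbance
$w(k)\in\mathcal W\subseteq\R^{n_w}$ and the noise $v(k)$ are not, and $f$ is
unknown. One experiment yields a trajectory
$\zeta=(u,y):=(u_{0:T-1},y_{0:T})$.

\begin{assumption}\label{ass:linear}
There is a known matrix $C\in\R^{n_y\times n_x}$ with $h(x)=Cx$.
\hfill$\square$
\end{assumption}

\begin{assumption}\label{ass:iid}
The training trajectories $D_N=(\zeta^{(1)},\ldots,\zeta^{(N)})$ and the new
trajectory $\zeta$ are independent, with a common law $\Pp_0$.
\hfill$\square$
\end{assumption}

\begin{assumption}\label{ass:borel}
The sets $\mathcal X,\mathcal U,\mathcal W$, the maps $f,h$ and the control
laws $u(k)=\pi_k(y_{0:k},u_{0:k-1})$ are Borel. \hfill$\square$
\end{assumption}

An experiment is thus a measurable function of
$E=(x_0,w_{0:T-1},v_{0:T})\sim\Pp_E$. Under $\Pp_E$, the law of $\zeta$ is
$\Pp_0$, and we denote the law of $v_{0:T}$ by $\Pp_v$. Noise sets
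$\Vk(D_v)\subseteq\R^{n_y}$ are built from a multi-sample
$D_v\sim\Pp_{D_v}$ of synthetic noise trajectories. They fail with probability
\[
\mathbb V_v(D_v):=\Pp_v\{v_{0:T}:\exists k\in\T,\ v(k)\notin\Vk(D_v)\}.
\]

\begin{assumption}\label{ass:noise}
Each $\Vk(D_v)$ is nonempty, compact and measurable in $D_v$. Moreover,
$\beta_v\in[0,1)$ and $\epsilon_v(D_v,\beta_v)\in[0,1]$ satisfy
$\Pp_{D_v}\{\mathbb V_v(D_v)\leq\epsilon_v(D_v,\beta_v)\}\geq1-\beta_v$.
\hfill$\square$
\end{assumption}

Deterministic noise bounds are the case $D_v=\emptyset$ and
$\epsilon_v=\beta_v=0$.

\section{The estimated state sets and their diameter}

Fix Borel feature maps $\phi_k$ and $\psi_k\geq0$ on $\mathcal U^k$, with
values in Euclidean spaces. Let $\Theta$ be the set of parameters
$\theta=(A_k,b_k,a_k^0,\Gamma_k)_{k\in\T}$ with $a_k^0\geq0$ and
$\Gamma_k\geq0$. The output boxes and the state sets are
\begin{align*}
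c_k(u;\theta)&:=A_k\phi_k(u_{0:k-1})+b_k,\qquad
a_k(u;\theta):=a_k^0+\Gamma_k\psi_k(u_{0:k-1}),\\
\Yh_k(u;\theta)&:=\{\eta\in\R^{n_y}:|\eta-c_k(u;\theta)|\leq a_k(u;\theta)\},\\
\Xh_k(u;\theta,D_v)&:=\{x\in\mathcal X:\exists v\in\Vk(D_v),\
Cx+v\in\Yh_k(u;\theta)\}.
\end{align*}

\begin{assumption}\label{ass:rank}
The matrix $C$ has full column rank. \hfill$\square$
\end{assumption}

With the left inverse $C^\dagger:=(C^\top C)^{-1}C^\top$, set
\[
d_k(u;\theta):=2\sum_{i=1}^{n_y}\|C^\dagger e_i\|\,a_{k,i}(u;\theta),\qquad
b_{v,k}(D_v):=\sup_{v,v'\in\Vk(D_v)}\|C^\dagger(v-v')\|.
\]
The next estimate, including its proof, is Proposition~2 of
\citet{PantazisChong2026}.

\begin{proposition}\label{prop:diam}
If $\Xh_k(u;\theta,D_v)$ is nonempty, its diameter is at most
$d_k(u;\theta)+b_{v,k}(D_v)$.
\end{proposition}

\begin{proof}
Any two points of the set have the form $x=C^\dagger(\eta-v)$ and
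$x'=C^\dagger(\eta'-v')$, with $\eta,\eta'\in\Yh_k(u;\theta)$ and
$v,v'\in\Vk(D_v)$. Hence
$\|x-x'\|\leq\sum_i\|C^\dagger e_i\|\,|\eta_i-\eta_i'|+\|C^\dagger(v-v')\|$,
and $|\eta_i-\eta_i'|\leq2a_{k,i}(u;\theta)$.
\end{proof}

\section{The Relaxed Scenario Program and its Subprograms}

The outputs of a trajectory $\zeta$ lie in their boxes at all times exactly
when
\[
g(\zeta,\theta):=\max_{k\in\T,\ 1\leq i\leq n_y}
\bigl\{|y_i(k)-c_{k,i}(u;\theta)|-a_{k,i}(u;\theta)\bigr\}
\]
is nonpositive. Fix $\rho>0$. For $J\subseteq\NN$, write
$D_J:=(\zeta^{(j)})_{j\in J}$ and consider the linear program
\begin{equation}\label{eq:lp}
\left\{
\begin{aligned}
\min_{\theta\in\Theta,\ \tau\in\R_{\geq0}^{T+1},\ \xi\in\R_{\geq0}^{N}}\quad&
\sum_{k\in\T}\tau_k+\rho\sum_{j\in\NN}\xi_j\\
\text{subject to}\quad&
g(\zeta^{(j)},\theta)\leq\xi_j,\quad d_k(u^{(j)};\theta)\leq\tau_k,
\quad j\in J,\ k\in\T.
\end{aligned}
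\right.
\end{equation}
It is feasible and its cost is nonnegative, so its optimizers form a nonempty
closed polyhedron. Let $z_J=(\theta_J^\star,\tau_J^\star,\xi_J^\star)$ be the
optimizer of least norm. For $J=\NN$ we use the subscript $N$. The estimator
uses the parameter $\theta_N^\star$.

We keep all $N$ slack variables in \eqref{eq:lp}, so that only the constraints
depend on $J$. This does not alter the solutions. Since $\rho>0$, every
optimizer has $\xi_j=0$ for $j\notin J$. Thus $z_J$ is the minimum-norm
solution that Pantazis and Chong compute from $D_J$, padded with zeros. Their
complexity is
\begin{equation}\label{eq:complexity}
s_N:=\min\bigl\{|I|:\ I_+\subseteq I\subseteq\NN,\
\theta_I^\star=\theta_N^\star,\ \tau_I^\star=\tau_N^\star\bigr\},
\end{equation}
where $I_+:=\{j\in\NN:g(\zeta^{(j)},\theta_N^\star)>0\}$.

\section{Probabilistic Certificates by Averaging Holdout Tests}

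We test the solution of each subprogram on the trajectories that it did not
use.

\begin{definition}\label{def:pass}
The acceptance set of $J\subseteq\NN$ is
\[
\G_J:=\bigl\{\zeta=(u,y):\ g(\zeta,\theta_J^\star)\leq0,\
d_k(u;\theta_J^\star)\leq\tau_{J,k}^\star\text{ for all }k\in\T\bigr\}.
\]
We say that $J$ passes if $\zeta^{(j)}\in\G_J$ for every
$j\in\NN\setminus J$. \hfill$\square$
\end{definition}

\begin{lemma}\label{lem:supersets}
For every $D_N$ and every $q\in\{s_N,\ldots,N\}$, there is a set
$Q\subseteq\NN$ of $q$ indices such that every $J$ with
$Q\subseteq J\subseteq\NN$ passes and has $\G_J=\G_N$.
\end{lemma}

\begin{proof}
Let $I$ attain the minimum in \eqref{eq:complexity}, so that $\G_I=\G_N$. If
$j\notin I$, then $\zeta^{(j)}\in\G_N$, because $j\notin I_+$ and the
constraints on $d_k$ are not relaxed. Hence $z_I$ satisfies the constraints of
all $N$ trajectories. For $J\supseteq I$, the feasible set for $J$ therefore
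contains $z_I$ and is contained in the feasible set for $I$. The cost and the
norm are the same in both programs, so $z_J=z_I$. Thus $\G_J=\G_N$ and $J$
passes. Take for $Q$ any set of $q$ indices containing $I$.
\end{proof}

\subsection{Output coverage and diameter thresholds}

Let $\Vt(D_N):=1-\Pp_0(\G_N)$ be the probability that a new trajectory leaves
an output box or exceeds a threshold $\tau_{N,k}^\star$. For $\beta\in(0,1)$
and $q\in\{0,\ldots,N-1\}$, define $t_q\in(0,1)$ by
\begin{equation}\label{eq:root}
\frac1N\sum_{m=q}^{N-1}\frac{\binom mq}{\binom Nq}\,t_q^{\,m-N}=\frac1\beta .
\end{equation}
There is exactly one solution, since on $(0,1]$ the left side decreases
continuously and strictly from $+\infty$ to a value at most one. Multiplying by
$\beta\binom Nq t_q^{N-q}$ gives
$\binom Nq t_q^{N-q}=\frac\beta N\sum_{m=q}^{N-1}\binom mq t_q^{m-q}$, which is
equation~(9) of \citet{PantazisChong2026}. As they do, we set
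$\eb(q,\beta):=1-t_q$ for $q<N$ and $\eb(N,\beta):=1$.

\begin{proposition}\label{prop:output}
Let Assumption~\ref{ass:iid} hold, and let each
$(\theta_J^\star,\tau_J^\star)$ be a Borel function of $D_J$. Then, with
probability at least $1-\beta$ over $D_N$,
\begin{equation}\label{eq:output}
\Vt(D_N)\leq\eb(q,\beta)\qquad\text{for all }q\in\{s_N,\ldots,N\}.
\end{equation}
\end{proposition}

\begin{proof}
For $J\subsetneq\NN$, put $p_J:=\Pp_0(\G_J)$, which is a Borel function of
$D_J$ by Tonelli's theorem. With $1/0:=+\infty$, define
\[
H_J:=
\begin{cases}
1/p_J^{\,N-|J|}&\text{if $J$ passes},\\
0&\text{otherwise},
\end{cases}
\qquad\qquad
H:=\frac1N\sum_{m=0}^{N-1}\frac1{\binom Nm}\sum_{|J|=m}H_J .
\]
Given $D_J$, the set $\G_J$ is fixed and the omitted trajectories are
independent with law $\Pp_0$, so $J$ passes with probability $p_J^{N-|J|}$. The
conditional mean of $H_J$ is therefore one if $p_J>0$, and zero if $p_J=0$.
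Since $H$ is an average of the $H_J$, we get $\mathbb E[H]\leq1$.

Suppose that \eqref{eq:output} fails at some $q$. Then $q<N$ and
$\Pp_0(\G_N)<t_q$. Take $Q$ from Lemma~\ref{lem:supersets}. For $q\leq m<N$,
every set $J\supseteq Q$ of size $m$ passes and has $p_J<t_q$, so
$H_J\geq t_q^{\,m-N}$. These sets make up the fraction
$\binom{N-q}{m-q}/\binom Nm=\binom mq/\binom Nq$ of all sets of size $m$. By
\eqref{eq:root},
\[
H\geq\frac1N\sum_{m=q}^{N-1}\frac{\binom mq}{\binom Nq}\,t_q^{\,m-N}
=\frac1\beta .
\]
By Markov's inequality, this has probability at most $\beta$.
\end{proof}

The set $Q$ depends on the data, but it enters only the pointwise lower bound
on $H$. It need not be unique, and no rule for choosing it is required.

\subsection{Joint Guarantee for State Inclusion and Diameter}

Let $\Pp_D$ be the joint law of $D=(D_N,D_v)$, and put
$B_k(D):=\tau_{N,k}^\star+b_{v,k}(D_v)$. The quantity to be certified is
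\[
\mathbb V_{\mathrm{cs}}(D):=\Pp_E\bigl\{E:\exists k\in\T,\
x(k)\notin\Xh_k(u;\theta_N^\star,D_v)\ \text{ or }\
\diam\Xh_k(u;\theta_N^\star,D_v)>B_k(D)\bigr\}.
\]

\begin{theorem}[Pantazis and Chong]\label{thm:state}
Let Assumptions~\ref{ass:linear}--\ref{ass:rank} hold, and let each
$(\theta_J^\star,\tau_J^\star)$ be a Borel function of $D_J$. Fix
$\beta_y\in(0,1-\beta_v)$, and let $\widehat s_N$ be any data-dependent integer
with $s_N\leq\widehat s_N\leq N$. Then
\begin{equation}\label{eq:main}
\Pp_D\bigl\{D:\mathbb V_{\mathrm{cs}}(D)\leq
\eb(\widehat s_N,\beta_y)+\epsilon_v(D_v,\beta_v)\bigr\}
\geq1-\beta_y-\beta_v .
\end{equation}
\end{theorem}

\begin{proof}
Fix $D$, and suppose that the new experiment has $\zeta\in\G_N$ and
$v(k)\in\Vk(D_v)$ for all $k$. Then
$Cx(k)+v(k)=y(k)\in\Yh_k(u;\theta_N^\star)$, so
$x(k)\in\Xh_k(u;\theta_N^\star,D_v)$. Since
$d_k(u;\theta_N^\star)\leq\tau_{N,k}^\star$, Proposition~\ref{prop:diam} bounds
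the diameter of this set by $B_k(D)$. A union bound over $E$ gives
\[
\mathbb V_{\mathrm{cs}}(D)\leq\Vt(D_N)+\mathbb V_v(D_v).
\]
By Proposition~\ref{prop:output}, the first term is at most
$\eb(\widehat s_N,\beta_y)$ outside an event of probability at most $\beta_y$.
By Assumption~\ref{ass:noise}, the second is at most $\epsilon_v(D_v,\beta_v)$
outside an event of probability at most $\beta_v$. A union bound over $D$ gives
\eqref{eq:main}.
\end{proof}

Pantazis and Chong assume that their decision maps, which return
$(\theta^\star,\tau^\star)$ together with the violation count, are Borel. This
implies our measurability hypothesis. As in their statement, the events in
$\mathbb V_{\mathrm{cs}}$ and in \eqref{eq:main} are understood to be
measurable. Otherwise the same proof applies, with outer probability in the
former and inner probability in the latter.

\section{Comparison with Earlier Proofs}

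Nothing in this section is needed for Theorem~\ref{thm:state}. We first note
that the brevity of the proof does not come from special features of
\eqref{eq:lp}. Proposition~\ref{prop:output} uses only the measurable
dependence of $\G_J$ on $D_J$ and the conclusion of Lemma~\ref{lem:supersets}.
That conclusion is immediate in both of the general settings mentioned in the
introduction.

For a consistent decision map \citep[Property~1]{GarattiCampi2025}, the order
of the samples is irrelevant, and adding samples leaves the decision unchanged
exactly when it is appropriate for all of them. Let $\G_J$ be the set of
samples for which the decision computed from $D_J$ is appropriate, and let $I$
be a smallest index set that reproduces the full decision. Then all samples
outside $I$ lie in $\G_I$, so every $J\supseteq I$ gives the same decision and
passes.

A compression function $\kappa$ maps each finite multiset to a sub-multiset. It
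is preferent if $\kappa(U)\subseteq U'\subseteq U$ implies
$\kappa(U')=\kappa(U)$. Put
$\G_J:=\{\zeta:\kappa(\kappa(D_J)\cup\{\zeta\})=\kappa(D_J)\}$, and let $I$ be
any index set whose samples form the multiset $\kappa(D_N)$. Preference gives
$\kappa(D_J)=\kappa(D_N)$ for $J\supseteq I$, and $\zeta^{(j)}\in\G_N$ for
$j\notin I$. With $s_N:=|I|$, Proposition~\ref{prop:output} becomes the bound
of \citet[Theorem~4]{CampiGaratti2023}.

The two paragraphs that prove Proposition~\ref{prop:output} can therefore be
compared directly with \citet[Section~4.1]{PaccagnanTirlea2026}. That proof
excludes atoms, splits the failure event by the size of the compression, and
uses exchangeability to move the compression to the first positions. It then
introduces one probability for each compression size and each sample size,
proves an inequality along the rows of this array and a recursion along its
columns, and combines them. A further argument readmits atoms. Here these steps
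are replaced by one conditional probability and one count of supersets. To
reach Theorem~\ref{thm:state} from their result, one must also select among the
minimizers in \eqref{eq:complexity} so as to obtain a preferent compression,
relate its changes to violations, and show that $\eb(q,\beta)$ is nondecreasing
in $q$. Lemma~\ref{lem:supersets} replaces all three.

\section{Concluding Remarks}

The certificate of Pantazis and Chong follows from an average of holdout tests,
Markov's inequality and their diameter estimate. The proof also explains the
equation \eqref{eq:root} that defines the bound: $1/N$ is the weight of a
subsample size, $\binom mq/\binom Nq$ is the fraction of subsamples of that
size that retain $q$ given trajectories, and $t_q^{m-N}$ is a lower bound on
their score when the certificate fails. The trajectories are never permuted.
The argument therefore applies unchanged if trajectory $j$ carries its own
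fixed penalty $\rho_j>0$ in \eqref{eq:lp}, although the estimator is then in
general not permutation invariant.

\end{document}
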